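# The Price of Partial Information in the Robust Markowitz Model with an Intractable Claim

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hou and Xu solved the mean-variance problem of an investor who holds a claim with known distribution and unknown dependence on a complete market. Their solution uses the whole distribution of the claim. This paper determines how far that requirement can be relaxed. The mean of the claim is always known, and a rule is judged by the largest ratio, over all claims, of its worst-case variance to the full information optimum. The classical Markowitz portfolio is shown to have ratio at most $4/3$. In a Black–Scholes market with a fixed nonzero Sharpe ratio and horizon $T\to\infty$, this constant cannot be improved by using all the moments of the claim, or $o(\sqrt T)$ continuous statistics of it, or $o(\sqrt T)$ fixed funds. In every complete market of the model and for every $k$, the best ratio attainable with $k$ continuous statistics exceeds one by between $1/4$ and $4/3$ times the $(k+2)$-point mean square quantization error of the standardized pricing kernel.

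**Key words.** mean-variance problem, intractable claim, partial information, quantile formulation, quantization, necklace splitting

**AMS subject classifications.** 91G10, 91G80, 41A46

## 1. Introduction

The mean-variance theory of Markowitz [12] was extended to dynamic markets by Li and Ng [10] and Zhou and Li [17]. In these models all terminal wealth comes from trading. Hou and Xu [9] added an *intractable claim*, whose dependence on the market is unknown, and minimized the variance of total wealth under the least favorable dependence. Their model has since been developed for goal reaching by Chi, Xu, and Zhuang [5], for expected utility by Li, Xu, and Zhou [11], and for $\alpha$-robust utility by Chen and Xu [4].

All these works take the entire distribution of the claim as given. Hou and Xu call this *full information*, and they propose as a further problem the case of *partial information*, in which only some moments are known. (They refer to a working paper of Xu on that case, which we have not seen.) Two questions arise. How much does the full information solution gain over the classical portfolio? How much of this gain survives when only a summary of the distribution is available?

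We measure a rule by the largest ratio of its worst-case variance to the full information optimum. The Cauchy–Schwarz inequality gives the bound $2$ for the classical portfolio. We know of no better bound in the literature, and of no lower bound for general rules. Our results are as follows.

* The classical portfolio has ratio at most $4/3$, so the solution of [9] removes at most a quarter of its worst-case variance. This holds for any convex set of payoffs with a common mean in which the classical problem is solvable. We also obtain a bound $\Gamma(r)$ for each relative size $r$ of the claim (Theorem 3.3).
* In the complete markets of [9], the best ratio attainable with $k$ continuous statistics, or with $k+1$ fixed funds, exceeds one by an amount comparable to the $(k+2)$-point quantization error of the pricing kernel. The constants are $1/4$ and $4/3$, for all markets and all $k$ (Theorem 5.1).
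* Let the pricing kernel be log-normal with log-standard deviation $\sigma$. As $\sigma\to\infty$, neither $4/3$ nor any value $\Gamma(r)$ can be improved with $o(\sigma)$ statistics or funds, or with the whole moment sequence (Theorem 6.2). For all $\sigma$ and $k\geqslant1$ we find the order of the distance of the best ratio from both $1$ and $4/3$ (Theorem 6.3).

The closest work on the information side is that of Cristi, Russo, and Zhang [6]. They show that knowing all moments gives no constant-factor guarantee in newsvendor and pricing problems, and no gain over the classical rule in the secretary problem. They do not treat portfolio selection or general statistics.

The key observation is that a hard claim can be built from the classical payoff itself. Cut this payoff into three tranches, and let the claim be distributed as three times one of them. An informed investor buys only the other two. A topological argument places the cuts so that the given statistics cannot tell the three possible claims apart. The use of Borsuk-type theorems against continuous information comes from approximation theory; see DeVore, Howard, and Micchelli [7] and Pinkus [14]. The space of colored intervals that we use is that of Alon's necklace splitting theorem [1]. The constant $4/3$ arises from completing a square, as it does for selfish routing with affine costs [15].

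Section 2 formulates the problem. Section 3 passes to quantiles and proves the upper bounds. Section 4 constructs the hard claims, and section 5 gives the main result. Section 6 treats the Black–Scholes market, and section 7 concludes. The appendices contain a lemma on moments and the log-normal estimates.

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$, and $Q_X$ for the right-continuous quantile of $X$. "Increasing" is meant in the weak sense. Let $\mathcal Q$ be the cone of square integrable quantiles with mean zero. Hoeffding's covariance formula gives

$$
\langle Q,q\rangle=\iint_{(0,1)^2}(s\wedge t-st)\,\mathrm dQ(s)\,\mathrm dq(t)\geqslant0,\qquad Q,q\in\mathcal Q. \tag{1}
$$

The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive absolute constants.

## 2. Problem formulation

### 2.1. Market model

We work in the complete Brownian market of [9] and use only the following properties. The $\sigma$-field $\mathcal F_T$ is atomless. The pricing kernel $\rho$ is $\mathcal F_T$-measurable, positive, and nonconstant, and has moments of all orders. The payoffs attainable from wealth $x$ are the $X\in L^2_{\mathcal F_T}$ with $\mathbf E[\rho X]=x$; see [9, Lemma 3.1].

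### 2.2. Investment problem

The investor must know the mean of the claim in order to meet her target. We absorb this mean into the target and consider centered claims. Fix the target $\mathbf E[X]=d$, where $d\neq x/\mathbf E[\rho]$. (In the excluded case a constant payoff is optimal for every claim.) The classical Markowitz payoff is

$$
X_M=d+\frac{x-d\,\mathbf E[\rho]}{\mathbf{Var}(\rho)}\,(\rho-\mathbf E[\rho]).
$$

Subtract $d$ from every payoff, and take the standard deviation of $X_M$ as the unit of money. Ratios of variances are unchanged. The classical payoff and the feasible set become

$$
Z=\pm\frac{\rho-\mathbf E[\rho]}{\sqrt{\mathbf{Var}(\rho)}},\qquad
\mathcal X=\{X\in L^2_{\mathcal F_T}:\ \mathbf E[X]=0,\ \mathbf E[XZ]=1\}.
$$

We identify a claim with its quantile $q\in\mathcal Q$. Thus $\|q\|$ is its standard deviation relative to that of the classical payoff. The cost and the optimal value in [9] are

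$$
J(X,q)=\sup_{Y:\,Q_Y=q}\mathbf{Var}(X+Y),\qquad V(q)=\inf_{X\in\mathcal X}J(X,q).
$$

**Definition 2.1.** A *continuous statistic* is a map $\Phi:\mathcal Q\to\mathbb R$ such that $\Phi(q_n)\to\Phi(q)$ whenever $q_n\to q$ at every point of $(0,1)$ and $\sup_n|q_n|\in L^p$ for all $p<\infty$.

Examples are the quantile or the expected shortfall at a given level, any function continuous in the quadratic Wasserstein distance, and a moment of any order (set to zero where it does not exist). Some continuity is needed, since one real number can encode a distribution.

**Definition 2.2.** A *rule* is a map $q\mapsto X_q\in\mathcal X$. Its *ratio* is $\sup_q J(X_q,q)/V(q)$. For $k\geqslant0$, define the following infima of the ratio.

* $\mathsf S_k$ is the infimum over rules that depend on $q$ only through $k$ continuous statistics. The investor chooses the statistics, and her payoff may be any function of their values.
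* $\mathsf F_k$ is the infimum over rules with values in an affine subspace of $\mathcal X$ of dimension at most $k$. Here she knows $q$ but can only combine $k+1$ funds chosen in advance.
* $\mathsf M$ is the infimum over rules that depend only on the moment sequence of $q$. Here only claims with all moments finite are considered.

We write $\mathsf S_k(r)$, $\mathsf F_k(r)$, and $\mathsf M(r)$ when the supremum is restricted to claims with $\|q\|=r$.

The market will enter through the quantization errors (see [8])

$$
\varepsilon_n=\inf\big\{\mathbf E[\operatorname{dist}(Z,B)^2]:\ B\subset\mathbb R,\ 1\leqslant|B|\leqslant n\big\}.
$$

They depend only on the law of $\rho$. Note that $\varepsilon_1=1$ and $\varepsilon_n<1$ for $n\geqslant 2$.

## 3. Quantile formulation and upper bounds

Put $z=Q_Z$. Fix an $\mathcal F_T$-measurable uniform variable $U$ with $Z=z(U)$; see [16]. Let

$$
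\mathcal Q_1=\{Q\in\mathcal Q:\langle Q,z\rangle=1\}.
$$

The first lemma restates the quantile formulation of [9].

**Lemma 3.1.** *For every centered square integrable $X$ and every $q\in\mathcal Q$,*

$$
J(X,q)=\|Q_X+q\|^2,\qquad V(q)=\inf_{Q\in\mathcal Q_1}\|Q+q\|^2\geqslant1+\|q\|^2 .
$$

*Proof.* The first identity is the Hardy–Littlewood inequality with its case of equality; see [9, Lemma 3.4]. If $Q\in\mathcal Q_1$, then $Q(U)\in\mathcal X$. Conversely, if $X\in\mathcal X$, then $\langle Q_X,z\rangle\geqslant\mathbf E[XZ]=1$. By (1), replacing $Q_X$ by $Q_X/\langle Q_X,z\rangle\in\mathcal Q_1$ does not increase the cost. The last inequality follows from (1) and $\|Q\|\geqslant1$. ∎

**Lemma 3.2.** *We have $\mathsf S_k\leqslant\mathsf F_k$ and $\mathsf S_k(r)\leqslant\mathsf F_k(r)$.*

*Proof.* Let $\mathcal L\subset\mathcal X$ be an affine subspace of dimension at most $k$. The function $J(X,q)-\mathbf E[X^2]$ is a finite supremum of affine functions of $X$. Hence $J(\cdot,q)$ has a unique minimizer $X_q$ on $\mathcal L$, and

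$$
J(X,q)\geqslant J(X_q,q)+\mathbf E[(X-X_q)^2],\qquad X\in\mathcal L.
$$

Add this inequality for $(X_{q'},q)$ to the one for $(X_q,q')$. This gives

$$
\mathbf E[(X_q-X_{q'})^2]\leqslant\langle Q_{X_{q'}}-Q_{X_q},\,q-q'\rangle\leqslant \mathbf E[(X_q-X_{q'})^2]^{1/2}\,\|q-q'\|.
$$

So $q\mapsto X_q$ is Lipschitz. The coordinates of $X_q$ in $\mathcal L$ are therefore continuous statistics, and they determine the best rule with values in $\mathcal L$. ∎

It thus suffices to prove upper bounds for funds and lower bounds for statistics.

### 3.1. The classical portfolio

For $r\geqslant0$, define

$$
\Gamma(r)=\max_{0\leqslant c<1}\ \frac{1+2rc+r^2}{r^2+(1-c^2)^{-1}}. \tag{2}
$$

The next result does not need market completeness.

**Theorem 3.3.** *Let $\mathcal K$ be a convex set of centered square integrable payoffs. Suppose that $Z$ has the least variance in $\mathcal K$, normalized to be one. Then*

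$$
J(Z,q)\leqslant\Gamma(\|q\|)\inf_{X\in\mathcal K}J(X,q),\qquad q\in\mathcal Q.
$$

*Moreover, $\Gamma(r)\leqslant4/3$, with equality exactly when $r=\sqrt3$.*

*Proof.* We may assume $r=\|q\|>0$. Let $Y$ have quantile $q$ and be comonotonic with $Z$. Then $c=\mathbf E[ZY]/r\in[0,1]$ and $J(Z,q)=1+2rc+r^2$.

Let $X\in\mathcal K$. The minimality of $Z$ gives $\mathbf E[XZ]\geqslant1$. Also $\langle Q_X,q\rangle\geqslant\max\{0,\mathbf E[XY]\}$. For every $\lambda\in[0,1]$, it follows that

$$
J(X,q)\geqslant\mathbf E[(X+\lambda Y)^2]+(1-\lambda^2)r^2\geqslant(1+\lambda rc)^2+(1-\lambda^2)r^2, \tag{3}
$$

where the second step projects $X+\lambda Y$ onto $Z$.

Let $c_0\in(0,1)$ solve $c_0=r(1-c_0^2)$. If $c\leqslant c_0$, take $\lambda=c/(r(1-c^2))$. The right side of (3) is then $r^2+(1-c^2)^{-1}$, as required. If $c>c_0$, take $\lambda=1$, which gives

$$
\frac{J(Z,q)}{J(X,q)}\leqslant1+\frac{r^2(1-c^2)}{(1+rc)^2}.
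$$

This bound decreases in $c$, and at $c_0$ it equals the quotient in (2). The first assertion follows. The second follows from the identity

$$
4\Big(r^2+\frac1{1-c^2}\Big)-3(1+2rc+r^2)=(r-3c)^2+\frac{(1-3c^2)^2}{1-c^2}. \qquad\blacksquare
$$

*Remark* 3.1. The theorem covers incomplete markets, single-period markets, and prohibitions of short selling or bankruptcy, provided the classical problem has a solution. If that solution has variance zero, it is optimal for every claim.

### 3.2. Portfolios of digital options

**Proposition 3.4.** *For every $k\geqslant0$, we have $\mathsf F_k\leqslant(1-\varepsilon_{k+2})^{-1}$.*

*Proof.* Take a set $B$ of at most $k+2$ points with $\mathbf E[\operatorname{dist}(Z,B)^2]<1$. Assign to each $t$ the smallest point of $B$ nearest to $z(t)$. This divides $(0,1)$ into at most $k+2$ intervals. Let $P$ be the orthogonal projection that averages over these intervals. Then

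$$
e:=\|z-Pz\|^2\leqslant\mathbf E[\operatorname{dist}(Z,B)^2],\qquad \|Pz\|^2=1-e>0.
$$

The payoffs $f(U)\in\mathcal X$ with $f=Pf$ form an affine space of dimension at most $k$.

Let $Q\in\mathcal Q_1$ and $\delta=\langle Q-PQ,z-Pz\rangle$. Increasing functions have nonnegative covariance on each interval, so $0\leqslant\delta\leqslant\sqrt e\,\|Q-PQ\|$. Therefore

$$
\widehat Q=PQ+\frac{\delta}{1-e}\,Pz
$$

belongs to $\mathcal Q_1$, and $\widehat Q(U)$ lies in the affine space. For $q\in\mathcal Q$, the triangle and Cauchy–Schwarz inequalities give

$$
\begin{aligned}
\|\widehat Q+q\|^2
&\leqslant\Big(\|P(Q+q)\|+\sqrt{\tfrac e{1-e}}\,\|Q-PQ\|\Big)^2+\|q-Pq\|^2\\
&\leqslant\frac{\|P(Q+q)\|^2+\|Q-PQ\|^2+\|q-Pq\|^2}{1-e}
\leqslant\frac{\|Q+q\|^2}{1-e}.
\end{aligned}
$$

The last step uses $\langle Q-PQ,q-Pq\rangle\geqslant0$. Take the infimum over $Q$ and then over $B$. ∎

## 4. Tranching method

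Fix a prime $\ell$ and an integer $1\leqslant j<\ell$, and put $p=j/\ell$. A *coloring with $n$ pieces* is a map $\chi:\mathbb R\to\mathbb Z_\ell$ that is constant on each member of a partition of $\mathbb R$ into at most $n$ intervals. For $i\in\mathbb Z_\ell$, define

$$
h_i(y)=\int_0^y\mathbf 1_{\{\chi(w)-i\in\{0,\dots,j-1\}\}}\,\mathrm dw,\qquad
u_i=h_i(z)-\mathbf E[h_i(Z)].
$$

We call the $u_i$ the *tranches* of the coloring. Each $h_i$ has slope zero or one, and on each piece exactly $j$ of these slopes equal one. Hence

$$
u_i\in\mathcal Q,\qquad z-u_i\in\mathcal Q,\qquad \frac1\ell\sum_iu_i=pz. \tag{4}
$$

The coloring is *balanced* if $\langle u_i,z\rangle=p$ for every $i$.

The first lemma bounds how well a single payoff can serve all the tranches of a balanced coloring.

**Lemma 4.1.** *For a balanced coloring with $n$ pieces, the number $D=\ell^{-1}\sum_i\|u_i-pz\|^2$ satisfies*

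$$
p(1-p)\,\varepsilon_n\leqslant D\leqslant p(1-p). \tag{5}
$$

*For every $A>0$ and $X\in\mathcal X$,*

$$
\max_i\frac{J(X,Au_i)}{V(Au_i)}\geqslant
\frac{(1+Ap)^2+A^2D}{(1+Ap)^2+\big(A-\frac1{1-p}\big)^2D}. \tag{6}
$$

*Proof.* Put $g_i=u_i-pz$, which is orthogonal to $z$. By (1) and (4), $\|u_i\|^2\leqslant\langle u_i,z\rangle=p$. Thus $\|g_i\|^2\leqslant p-p^2$.

While $z$ stays in one piece of the coloring, each $g_i$ is an affine function of $z$. Its slope is $1-p$ for $j$ indices and $-p$ for the others. On that piece, $\ell^{-1}\sum_i g_i^2$ is therefore a quadratic polynomial in $z$ with leading coefficient $p(1-p)$. This polynomial is a sum of squares, so it is at least $p(1-p)(z-b)^2$, where $b$ is its vertex. There are at most $n$ vertices in all, and integration gives (5).

The variable $Au_i(U)$ is one realization of the claim $Au_i$. By (4) and $\mathbf E[XZ]=1$,

$$
\frac1\ell\sum_iJ(X,Au_i)\geqslant\mathbf E[X^2]+2Ap+A^2(p^2+D)\geqslant(1+Ap)^2+A^2D.
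$$

An investor who knows $i$ can use $Q_i=(z-u_i)/(1-p)\in\mathcal Q_1$, for which

$$
Q_i+Au_i=(1+Ap)z+\Big(A-\frac1{1-p}\Big)g_i.
$$

So the average of the $V(Au_i)$ is at most the denominator in (6). The largest of the ratios is at least the ratio of the averages. ∎

We next make the tranches indistinguishable. Let $E_n$ be the $n$-fold join of $\mathbb Z_\ell$. A point of $E_n$ consists of weights $t_1,\dots,t_n\geqslant0$ with sum one and colors $\chi_1,\dots,\chi_n\in\mathbb Z_\ell$, where colors of weight zero are disregarded. The group $\mathbb Z_\ell$ acts by shifting all colors. We use the following theorem, which goes back to Bárány, Shlosman, and Szűcs [2]; see [13, Chapter 6].

> If $\ell$ is prime, $m\geqslant 1$, and $n=m(\ell-1)+1$, then every continuous map $E_n\to\mathbb R^m$ is constant on some orbit.

In this form it follows from Dold's theorem. A counterexample would give an equivariant map from the $(n-2)$-connected space $E_n$ to a sphere of dimension $n-2$ with a free action.

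**Lemma 4.2.** *Let $\Phi$ be a vector of $k$ continuous statistics. There is a balanced coloring with $(k+1)(\ell-1)+1$ pieces for which $\Phi(u_i)$ does not depend on $i$.*

*Proof.* Let $n=(k+1)(\ell-1)+1$. Given a point of $E_n$, put

$$
y_a=\tan\big(\pi(t_1+\dots+t_a-\tfrac12)\big)\in[-\infty,\infty],\qquad 0\leqslant a\leqslant n,
$$

and give the interval from $y_{a-1}$ to $y_a$ the color $\chi_a$. For each $y$, the number $h_0(y)$ depends continuously on the point of $E_n$, and $|h_0(y)|\leqslant|y|$. Hence $u_0(t)$ depends continuously on that point for each $t$. It is also dominated by $|z|+1$, which has moments of all orders.

The map $(\Phi(u_0),\langle u_0,z\rangle):E_n\to\mathbb R^{k+1}$ is therefore continuous, so it is constant on some orbit. Along an orbit, $u_0$ runs through all the tranches of one coloring. By (4), the common value of the $\langle u_i,z\rangle$ is $p$. ∎

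*Remark* 4.1. Take $p=1/3$ and $A=3$, and suppose that $\varepsilon_n$ is close to one. The informed investor holds $3/2$ units of each of the other two tranches, and her worst-case variance is at most $9/2$. Any fixed payoff has average worst-case variance at least $4+2\varepsilon_n$, which is close to $6$. This is the source of the lower bound $4/3$.

## 5. The price of partial information

We can now state the main result.

**Theorem 5.1.** *In every market of section 2.1 and for every $k\geqslant0$,*

$$
\max\Big\{\frac{\varepsilon_{k+2}}4,\ \frac{\varepsilon_{2k+3}}3\Big\}
\ \leqslant\ \mathsf S_k-1\ \leqslant\ \mathsf F_k-1\ \leqslant\
\min\Big\{\frac{4\,\varepsilon_{k+2}}3,\ \frac13\Big\}. \tag{7}
$$

*For rules that know all the moments of the claim,*

$$
\frac{\varepsilon_5}3\leqslant\mathsf M-1\leqslant\frac13. \tag{8}
$$

*Proof.* The upper bounds $1/3$ come from Theorem 3.3. If $\varepsilon_{k+2}\leqslant1/4$, Proposition 3.4 gives $\mathsf F_k-1\leqslant4\varepsilon_{k+2}/3$. Otherwise this inequality follows from the bound $1/3$. The middle inequality in (7) is Lemma 3.2.

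Consider a rule based on a vector $\Phi$ of $k$ continuous statistics. Apply Lemma 4.2 to $q\mapsto\Phi(Aq)$. The rule chooses the same payoff for all the claims $Au_i$, so its ratio is at least the right side of (6). We make two choices of parameters.

* Let $\ell=2$, $p=1/2$, and $A=2$. There are $k+2$ pieces, and (5) and (6) give the bound $1+D\geqslant1+\varepsilon_{k+2}/4$.
* Let $\ell=3$, $p=1/3$, and $A=3$. There are $2k+3$ pieces, and $2\varepsilon_{2k+3}/9\leqslant D\leqslant2/9$. The bound is
$$
\frac{4+9D}{4+9D/4}\geqslant1+\frac{3D}2\geqslant1+\frac{\varepsilon_{2k+3}}3.
$$

This proves (7).

For (8), use the second choice with the single statistic $\|q\|$. We obtain three claims $q_i$ with equal norms and finite moments of all orders, against which every fixed payoff has ratio at least $1+\varepsilon_5/3$. Let $0<\eta<1$. Lemma A.1 provides claims $q_i'$ with one common moment sequence and $\|q_i'-q_i\|<\eta$. By Lemma 3.1, the functions $\sqrt{J(X,\cdot)}$ and $\sqrt V$ are $1$-Lipschitz and at least one. Hence

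$$
\frac{J(X,q_i')}{V(q_i')}\geqslant\Big(\frac{1-\eta}{1+\eta}\Big)^2\frac{J(X,q_i)}{V(q_i)},\qquad X\in\mathcal X. \tag{9}
$$

A rule based on moments chooses the same payoff for the three $q_i'$. Let $\eta\to0$. ∎

*Remark* 5.1. Since $\varepsilon_n\to0$, well-chosen statistics recover the full information value uniformly over all claims as $k\to\infty$. By (8), moments fail to do so whenever the support of $\rho$ has more than five points. Also, any $k+1$ portfolios lie in an affine space of dimension at most $k$. The lower bound in (7) therefore applies to any menu of $k+1$ portfolios, however the choice among them is made.

## 6. The Black–Scholes market

Suppose that $\log\rho$ is normal with standard deviation $\sigma>0$. With constant coefficients, $\sigma$ is the norm of the market price of risk times $\sqrt T$. Put $\Lambda=1+\sigma$.

**Lemma 6.1.** *For all $\sigma>0$ and $n\geqslant1$,*

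$$
\varepsilon_n\geqslant1-\frac n\sigma,\qquad \varepsilon_n\asymp\min\Big\{1,\frac{\Lambda^2}{n^2}\Big\}.
$$

The proof is in Appendix B. We deduce that Theorem 3.3 is sharp at every claim size, even against much better informed rules.

**Theorem 6.2.** *For a log-normal pricing kernel and every $k\geqslant0$,*

$$
\frac43-\frac{2k+3}{3\sigma}\leqslant\mathsf S_k\leqslant\mathsf F_k\leqslant\frac43,\qquad
\frac43-\frac5{3\sigma}\leqslant\mathsf M\leqslant\frac43 .
$$

*If $r>0$ is fixed, $\sigma\to\infty$, and $k=o(\sigma)$, then $\mathsf S_k(r)$, $\mathsf F_k(r)$, and $\mathsf M(r)$ all converge to $\Gamma(r)$.*

*Proof.* The displayed bounds follow from Theorem 5.1 and Lemma 6.1. By Theorem 3.3, the three restricted ratios are at most $\Gamma(r)$.

Fix $p=j/\ell$ as in section 4, and let $\Phi$ be a vector of $k$ continuous statistics. Apply Lemma 4.2 to the $k+1$ continuous statistics

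$$
q\mapsto\Big(\Phi\Big(\frac{rq}{\max\{\|q\|,p\}}\Big),\ \|q\|\Big).
$$

The resulting tranches have a common norm, which must be $\sqrt{p^2+D}\geqslant p$. With $A=r/\sqrt{p^2+D}$, the claims $Au_i$ have norm $r$ and share the same value of $\Phi$.

The coloring has $(k+2)(\ell-1)+1=o(\sigma)$ pieces. By (5) and Lemma 6.1, $D\to p(1-p)$ and $A\to r/\sqrt p$, uniformly in $\Phi$. The right side of (6) then tends to

$$
\frac{1+2r\sqrt p+r^2}{r^2+(1-p)^{-1}}.
$$

Fractions with prime denominator are dense in $(0,1)$, so $\liminf\mathsf S_k(r)\geqslant\Gamma(r)$. Lemma 3.2 gives the same for $\mathsf F_k(r)$. For $\mathsf M(r)$, take $k=0$ in this construction and apply Lemma A.1 and (9). ∎

When $d>x/\mathbf E[\rho]$, the payoff $Z$ decreases in $\rho$. Up to a constant, each claim $Au_i$ is then distributed as a liability made of finitely many layers of a log-normal loss, as in excess-of-loss reinsurance.

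The last theorem describes the whole passage from $4/3$ to $1$.

**Theorem 6.3.** *For a log-normal pricing kernel, uniformly in $\sigma>0$ and $k\geqslant1$,*

$$
\frac43-\mathsf S_k\asymp\min\Big\{1,\frac k\Lambda\Big\},\qquad
\mathsf S_k-1\asymp\min\Big\{1,\frac{\Lambda^2}{k^2}\Big\}.
$$

*The same estimates hold for $\mathsf F_k$.*

The proof is in Appendix B. In particular, for small $\eta>0$, the number of statistics or funds needed to guarantee the ratio $1+\eta$ is of order $(1+\sigma)/\sqrt\eta$.

## 7. Concluding remarks

Full information about an intractable claim saves at most a quarter of the worst-case variance of the classical portfolio. In a Black–Scholes market with a long horizon this fraction is approached, and any fixed improvement on the classical guarantee requires of order $\sqrt T$ continuous statistics or funds.

Our lower bounds concern the worst claim, and a particular claim may be much easier. For example, the bound for $\mathsf M$ necessarily uses laws that are not determined by their moments. We have not found the exact value of $\mathsf S_k$ at a finite horizon. The corresponding questions for the utility models of [4, 11] also remain open here, since our arguments use the quadratic cost.

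## Appendix A. A lemma on moments

The first step below is a version, with a smallness estimate, of Boas's theorem [3] that every sequence is the moment sequence of a signed measure. Other constructions of laws with equal moments appear in [6].

**Lemma A.1.** *Let $q_1,\dots,q_\ell\in\mathcal Q$ have norm $r>0$ and finite moments of all orders. For every $\eta>0$ there are $q_1',\dots,q_\ell'\in\mathcal Q$ of norm $r$, with the same finite moments of all orders, such that $\|q_i'-q_i\|<\eta$.*

*Proof.* Let $\tau>0$, and let $(m_n)$ be a real sequence with $m_0=m_1=m_2=0$. For $n\geqslant3$ define recursively

$$
c_n=m_n-\sum_{3\leqslant a<n}\int y^n\,\mathrm d\nu_a,\qquad
\nu_n=\frac{c_n}{n!\,h_n^n}\sum_{a=0}^n(-1)^{n-a}\binom na\delta_{ah_n}.
$$

The moments of $\nu_n$ of order below $n$ vanish, and its $n$th moment is $c_n$. Choose $h_n$ so large that $\int(1+|y|)^{n-1}\,\mathrm d|\nu_n|\leqslant2^{-n}\tau$. Then $\nu=\sum_n\nu_n$ has finite absolute moments of all orders, has moment sequence $(m_n)$, and satisfies $\int(1+|y|)^2\,\mathrm d|\nu|\leqslant\tau$.

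Let $\mu_i$ be the law with quantile $q_i$. Apply this construction to the moments of $\mu_1-\mu_i$, and call the result $\nu^i$. Let $\omega$ be the sum of $\sum_i|\nu^i|$ and its reflection about zero. The measures

$$
\mu_i'=\frac{\mu_i+\nu^i+\omega}{1+\omega(\mathbb R)}
$$

are centered probability measures with identical moments. As $\tau\to0$, they converge to the $\mu_i$ in total variation, and their second moments converge to $r^2$. Their quantiles therefore converge to the $q_i$ in $L^2$. Multiplying these quantiles by a common factor, which tends to one, restores the norm $r$. ∎

## Appendix B. Proofs

Write $\rho/\mathbf E[\rho]=R=e^{\sigma N-\sigma^2/2}$, where $N$ is standard normal with density $\phi$. Then $Z=\zeta(N)$, where

$$
\zeta(y)=\pm\frac{e^{\sigma y-\sigma^2/2}-1}{\sqrt{e^{\sigma^2}-1}},\qquad
\zeta'(y)^2\phi(y)=\frac{\sigma^2}{1-e^{-\sigma^2}}\,\phi(y-2\sigma)\asymp\Lambda^2\phi(y-2\sigma). \tag{10}
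$$

Call an open interval $I\subset[2\sigma,2\sigma+1]$ of length at most $1/\Lambda$ a *window*. The logarithmic derivatives of $\phi$ and $|\zeta'|$ are bounded by $2\Lambda$ on $[2\sigma,2\sigma+2]$. Hence, given that $N$ lies in a window $I$, the density of $Z$ is comparable to the uniform density on $\zeta(I)$. With $p_I=\mathbf P(N\in I)$ and $w_I=|\zeta(I)|$, formula (10) also gives

$$
p_Iw_I^2\asymp\Lambda^2|I|^3. \tag{11}
$$

**Proof of Lemma 6.1.** For $\lambda=e^{\sigma a-\sigma^2/2}$,

$$
\lambda^2\,\mathbf P(R>\lambda)=e^{\sigma^2}\int_a^\infty e^{-2\sigma(y-a)}\phi(y-2\sigma)\,\mathrm dy\leqslant\frac{e^{\sigma^2}}{4\sigma}.
$$

The decreasing rearrangement of $R$ at $t$ is thus at most $(e^{\sigma^2}/(4\sigma t))^{1/2}$. Integration gives $\mathbf E[R\mathbf 1_G]^2\leqslant e^{\sigma^2}\mathbf P(G)/\sigma$ for every event $G$. If $\mathcal G$ is generated by a partition into at most $n$ events, it follows that

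$$
\mathbf E\big[(R-\mathbf E[R\mid\mathcal G])^2\big]\geqslant e^{\sigma^2}(1-n/\sigma).
$$

Since $\mathbf{Var}(R)\leqslant e^{\sigma^2}$, the first assertion follows.

Next divide $[2\sigma,2\sigma+1]$ into $m=\max\{2n,\lceil\Lambda\rceil\}$ equal windows. A set $B$ of at most $n$ points misses $\zeta(I)$ for at least $m/2$ of them. By (11), the middle third of each such $\zeta(I)$ contributes $\gtrsim\Lambda^2/m^3$ to $\mathbf E[\operatorname{dist}(Z,B)^2]$. Hence $\varepsilon_n\gtrsim\Lambda^2/m^2\asymp\min\{1,\Lambda^2/n^2\}$.

For the upper bound, let $I$ be any interval, let $y_I$ be the point of its closure nearest to zero, and put $f=\zeta-\zeta(y_I)$. Suppose that $I$ has a part $(y_I,b)$ to the right of $y_I$. This part lies in the positive half-line, so on it

$$
H(y):=\int_y^b\phi\leqslant2\min\{1,|I|\}\,\phi(y).
$$

Integration by parts gives $\int_{y_I}^bf^2\phi=2\int_{y_I}^bff'H$. Apply the Cauchy–Schwarz inequality, and argue in the same way to the left of $y_I$. We obtain

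$$
\int_I(\zeta-\zeta(y_I))^2\phi\leqslant16\min\{1,|I|\}^2\int_I\zeta'^2\phi. \tag{12}
$$

Now partition $\mathbb R$ into $n$ intervals of equal probability under the standard Cauchy law shifted to $2\sigma$. If $y$ belongs to such an interval $I$, the Cauchy density is $\gtrsim(1+(y-2\sigma)^2)^{-1}$ within distance one of $y$. Thus $\min\{1,|I|\}\lesssim(1+(y-2\sigma)^2)/n$. Summing (12) and using (10),

$$
\varepsilon_n\lesssim\frac{\Lambda^2}{n^2}\int_{\mathbb R}(1+y^2)^2\phi(y)\,\mathrm dy\lesssim\frac{\Lambda^2}{n^2}.
$$

Together with $\varepsilon_n\leqslant1$, this completes the proof. ∎

**Proof of Theorem 6.3.** The estimates for $\mathsf S_k-1$ and $\mathsf F_k-1$ follow from Theorem 5.1 and Lemma 6.1. Theorem 6.2 and $\mathsf S_k\geqslant1$ give $4/3-\mathsf S_k\lesssim\min\{1,k/\Lambda\}$. By Lemma 3.2, it remains to show that

$$
4/3-\mathsf F_k\gtrsim\min\{1,k/\Lambda\}. \tag{13}
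$$

*Step 1: the funds.* Put $b=1/\Lambda$ and $m=\min\{k,\lfloor\Lambda\rfloor\}$. Then $\frac12\min\{1,k/\Lambda\}\leqslant mb\leqslant1$. Take disjoint windows $I_1,\dots,I_m$ of length $b$, and write $p_i,w_i$ for $p_{I_i},w_{I_i}$. By (11), $p_iw_i^2\asymp b$.

Let $\tau_i^-$ and $\tau_i^+$ be the tent functions with slopes $\pm1$ supported on the lower and upper thirds of $\zeta(I_i)$. Then $\mathbf E[\tau_i^\pm(Z)]\asymp p_iw_i$. Define

$$
g_i=\kappa_i\,p_iw_i\Big(\frac{\tau_i^+(z)}{\mathbf E[\tau_i^+(Z)]}-\frac{\tau_i^-(z)}{\mathbf E[\tau_i^-(Z)]}\Big).
$$

This function has mean zero, and $\langle g_i,z\rangle$ lies between $\kappa_ip_iw_i^2/3$ and $\kappa_ip_iw_i^2$. We can thus choose $\kappa_i\asymp1$ so that

$$
\langle g_i,z\rangle=b,\qquad \|g_i\|^2\lesssim b,\qquad \Big(\int_0^1|g_i|\Big)^2\lesssim b\,p_i. \tag{14}
$$

The $g_i$ have disjoint supports, and they are Lipschitz functions of $z$ with an absolute constant. We use the affine space

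$$
\mathcal L=Z+\operatorname{span}\{g_i(U)-bZ:1\leqslant i\leqslant m\}\subset\mathcal X.
$$

*Step 2: a lower bound for the informed investor.* Fix $q\in\mathcal Q$ and $Q\in\mathcal Q_1$. Put

$$
a=\langle q,z\rangle,\qquad x_i=\langle g_i,q\rangle/b,\qquad y_i=\langle g_i,Q\rangle/b,\qquad v=Q+\tfrac12q-\tfrac32z.
$$

Expanding the squares and using $\langle Q,z\rangle=\|z\|^2=1$ gives

$$
\|Q+q\|^2-\tfrac34\|z+q\|^2=\|v\|^2+\langle Q,q\rangle. \tag{15}
$$

We have $\langle v,z\rangle=(a-1)/2$ and $\langle v,g_i\rangle=b(2y_i+x_i-3)/2$. Apply the Cauchy–Schwarz inequality to the first of these and Bessel's inequality to the others. Since $mb\leqslant1$,

$$
\|v\|^2\gtrsim b\sum_i\big[(a-1)^2+(2y_i+x_i-3)^2\big]. \tag{16}
$$

The event $\{N\in I_i\}$ has the form $\{\alpha_i<U<\beta_i\}$. One of $\alpha_i$ and $1-\beta_i$ is at least $1/2$, and the other is at least $\mathbf P(N\in I_i+b)\gtrsim p_i$. The kernel in (1) is therefore $\gtrsim p_i$ on $(\alpha_i,\beta_i)^2$. Since $g_i$ has mean zero and vanishes outside $(\alpha_i,\beta_i)$,

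$$
|\langle g_i,Q\rangle|\leqslant \mathrm dQ\big((\alpha_i,\beta_i)\big)\int_0^1|g_i|,
$$

and likewise for $q$. By (1) and (14),

$$
\langle Q,q\rangle\gtrsim b\sum_i|x_iy_i|. \tag{17}
$$

*Step 3: improving the classical payoff.* Let $\eta>0$ be a small absolute constant, and set

$$
t_i=-\eta\operatorname{sgn}(x_i-a)\min\{|x_i-a|,1\},\qquad \widehat Q=z+\sum_it_i(g_i-bz).
$$

The perturbation of $z$ is a Lipschitz function of $z$ with constant $\lesssim\eta$. Hence $\widehat Q\in\mathcal Q_1$ for small $\eta$, and $\widehat Q(U)\in\mathcal L$. Moreover,

$$
\langle z+q,g_i-bz\rangle=b(x_i-a),\qquad
\|\widehat Q-z\|^2\leqslant\Big\|\sum_it_ig_i\Big\|^2\lesssim b\sum_it_i^2.
$$

For small enough $\eta$, it follows that

$$
\|\widehat Q+q\|^2\leqslant\|z+q\|^2-\eta b\sum_i\min\{(x_i-a)^2,1\}. \tag{18}
$$

*Step 4: conclusion.* Combining (15)–(18),

$$
\|Q+q\|^2-\tfrac34\|\widehat Q+q\|^2\gtrsim
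b\sum_i\Big[(a-1)^2+\min\{(x_i-a)^2,1\}+(2y_i+x_i-3)^2+|x_iy_i|\Big].
$$

Each bracket is at least $1/100$. Indeed, if its first three terms are all below $1/100$, then $0.8<x_i<1.2$ and $y_i>0.85$, so the fourth exceeds $1/2$. Since $\widehat Q$ does not depend on $Q$, we conclude that

$$
V(q)-\tfrac34J(\widehat Q(U),q)\gtrsim mb.
$$

If $\|q\|\leqslant10$, then $V(q)\leqslant121$, and so $4/3-J(\widehat Q(U),q)/V(q)\gtrsim mb$. If $\|q\|>10$, use $Z\in\mathcal L$ instead. By Lemma 3.1,

$$
\frac{J(Z,q)}{V(q)}\leqslant\frac{(1+\|q\|)^2}{1+\|q\|^2}<\frac65.
$$

This proves (13). ∎
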